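# Interview Caps in Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interviews are cheap, doctors hoard them, and capping interviews has been proposed as a remedy. We study caps when doctors are strategic and privately informed. Each doctor may accept $k$ interviews, each hospital can hold $l$, and deferred acceptance determines the final match. The market may have any size and any bounded value distributions, provided that doctors are independent, values are independent given their private information, and outside options are somewhat uncertain. We measure instability by the subsidy per agent needed to remove all interim blocking pairs. If hospitals do not withhold spare slots, then in every equilibrium expected instability is at most a constant times $(k^{-1/2}+k/l)^{1/2}$, plus the average gap between hospitals' best and worst stable payoffs. The constant depends only on the uncertainty in outside options. When that gap is zero, worst-case instability vanishes if and only if $k\to\infty$ and $k/l\to0$. In particular, equal caps, which are optimal for naïve agents with common preferences, can fail in every equilibrium. Without private information, our bounds do not involve the ratio of the caps.

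## 1 Introduction

Medical graduates in the United States are assigned to residency programs by the Deferred Acceptance (DA) algorithm of Gale and Shapley (1962). Participants rank only those they have interviewed with. The match is therefore stable among pairs who met, but it may be far from stable in the market as a whole.

Manjunath and Morrill (2023) identify one cause of this, which they call *interview hoarding*. A doctor who can attend interviews cheaply accepts some that she is very unlikely to need, and other doctors lose those slots. They recommend a cap. Under common preferences, they show that the best cap $k$ for doctors equals the hospitals' capacity $l$, and their simulations point the same way for other preferences.

Their main analysis assumes that agents know their preferences and choose interviews naïvely. As they explain, the value of an interview to a strategic agent depends on the probability of each possible match, and these probabilities have been computed only in stylized markets. This leaves the policy question open. Does hoarding survive when participants respond optimally? If it does, which caps prevent it?

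We answer both questions, in a worst-case sense, without computing any equilibrium. We allow any number of agents and a different value distribution for each pair, and doctors may have private information before they interview. Values must be bounded and satisfy an independence condition, and outside options must be somewhat uncertain. Hospitals may allocate interviews in any way that does not withhold spare slots. We measure instability by the subsidy per agent that removes all blocking pairs, including pairs who never met and who evaluate each other in expectation.

Our results involve the quantity
$$\varepsilon(l,k)=\frac1{\sqrt k}+\frac kl .$$
In every equilibrium, expected instability is at most of order $\sqrt{\varepsilon(l,k)}$, plus a term that measures the multiplicity of stable matchings (Theorem 1). The designer who sets the cap needs no information about preferences. Conversely, there are markets with a unique stable matching in which every equilibrium has instability at least of order $\min\{1,\varepsilon(l,k)\}$, whatever the hospitals do. Thus, multiplicity aside, caps guarantee vanishing instability exactly when doctors have many interviews and hospitals have many more (Theorem 2). Both bounds are smallest when $k$ is of order $l^{2/3}$. With $k=l$, the worst-case loss stays bounded away from zero however large the caps are.

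Hoarding survives strategic behavior because of private information. A hospital cannot avoid hoarders whom it cannot identify. When doctors have no private information and hospitals are strategic, our bounds depend only on the smaller capacity, again up to multiplicity (Theorem 3).

These results have limits. They concern average instability, so they do not protect every agent. Our upper bound is the square root of our lower bound, and we do not determine the exact rate. The constants are also too large to calibrate a cap for a particular specialty.

### 1.1 Related Literature

The two-phase model is due to Echenique, González, Wilson, and Yariv (2022) and Manjunath and Morrill (2023). Strategic interviewing has been studied by Kadam (2015), Lee and Schwarz (2017), Skancke (2021), Beyhaghi and Tardos (2021), and Borodin, Drummond, Larson, and Lev (2025). These papers obtain tractability from symmetry, common rankings, or a stylized large market. Beyhaghi and Tardos come closest to our policy conclusion: in their model, limiting applications increases the size of the match when interviews are scarce. Allman and Ashlagi (2023) and Cole and Jangir (2025) study particular approximate equilibria in large random utility markets. Our bound covers all equilibria and requires no symmetry.

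Ashlagi, Chen, Roghani, and Saberi (2025), Allman, Ashlagi, Saberi, and Yu (2025), and Babaioff, Gil, and Romm (2026) show that few interviews suffice for exact or approximate interim stability in tiered or otherwise structured random markets. They use scheduling algorithms or signals. We adopt their notion of a blocking pair. Our guarantee is approximate and our rates are slower, but the markets are far more general and doctors choose their own interviews. The use of subsidies to measure instability follows Jagadeesan, Wei, Wang, Jordan, and Steinhardt (2021).

The main difficulty in our proof is that a doctor and a hospital may each be disappointed often, but never at the same time. Behnezhad, Derakhshan, and Hajiaghayi (2020) met this obstacle in the study of maximum matchings with few queries. Behnezhad (2026) overcomes it by constructing a matching whose total covariance is small. Our Lemma 3 is a conditional version of his covariance bound, proved with a resampling identity of Chatterjee (2008). We cannot construct the matching, since DA and the equilibrium determine it. We instead show that stable payoffs are themselves insensitive to any one agent (Lemma 2). The intuition that vacancies end rejection chains goes back to Immorlica and Mahdian (2005) and Kojima and Pathak (2009).

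### 1.2 Motivating Example

There are ten hospitals, each with $l=10$ interview slots, and one hundred doctors. Ten doctors are *keen*. Each of them wants a different hospital and would work nowhere else. The other ninety are *stars*. Any hospital would gladly hire a star, but a star has only a tiny chance of liking any given hospital. Hospitals cannot tell the two kinds apart. They invite everyone and cancel at random when overbooked.

Suppose that $k=l=10$. Every star accepts every invitation, since each is worth a little to her. Each hospital then has ninety-one acceptances, and its keen doctor keeps her interview with probability $10/91$. About 89% of positions go unfilled, and each vacant hospital blocks with its keen doctor.

Now suppose that $k=1$. It is an equilibrium for the stars to spread evenly. Each hospital has ten acceptances, nothing is cancelled, and every position is filled. The stars still take interviews that they will probably not use, but there is room for them.

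A cap of one is not a general remedy, since doctors need several interviews in markets where interviews often go badly. The two terms of $\varepsilon(l,k)$ reflect these two concerns.

## 2 The Model

A **market** has a finite set $D$ of **doctors** and a finite set $H$ of **hospitals**, each with one position. Let $n=|D|+|H|$. Each doctor $d$ privately observes a **type** $\theta_d$ from a finite set. If $d$ and $h$ match, their **values** are $u_{dh}\in[0,1]$ and $v_{dh}\in[0,1]$, respectively. An unmatched agent $i$ receives an **outside option** $r_i\in[0,1]$. The distributions are commonly known, and we maintain two assumptions about them.

**Assumption 1.** The collections $(\theta_d,r_d,(u_{dh},v_{dh})_{h\in H})$ for $d\in D$ and the variables $r_h$ for $h\in H$ are mutually independent. Given $\theta_d$, the variables $r_d$, $u_{dh}$, and $v_{dh}$, for $h\in H$, are mutually independent.

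**Assumption 2.** There is $\delta\in(0,1]$ such that, for each Borel set $J\subseteq[0,1]$ of measure $|J|$, we have $\Pr(r_h\in J)\ge\delta|J|$ for each $h$ and $\Pr(r_d\in J\mid\theta_d)\ge\delta|J|$ for each $d$.

Assumption 1 allows any profile of known values. It also allows a doctor's type to shift all of her values, and all hospitals' values for her, together. Assumption 2 holds in any market once each outside option is redrawn uniformly with probability $\delta$.

Fix positive integers $k$ and $l$. The market operates as follows.

**Phase 1.** Each hospital publicly invites a set of doctors. Knowing her type, each doctor $d$ accepts a set $A_d$ of at most $k$ invitations. Doctors choose simultaneously and may randomize independently. Let $N_h$ be the number of doctors who accept $h$'s invitation. If $N_h\le l$, then $h$ interviews them all. Otherwise it keeps at most $l$ of them according to a **cancellation rule**, which depends only on the set of doctors who accepted its invitation and on independent randomization. Cancelled interviews are not replaced. The pairs who meet form the **interview matching**.

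**Phase 2.** Pairs who meet learn their values, and agents learn their outside options. Each agent $i$ ranks, in order of value, the interview partners worth strictly more than $r_i$. Each agent breaks ties by a fixed order. Doctor-proposing DA is applied to these rankings, and $w_i$ denotes $i$'s resulting payoff.

Given the invitations and cancellation rules, the doctors' strategies form an **$\eta$-equilibrium** if every set that a type accepts with positive probability maximizes her expected payoff to within $\eta$. An **equilibrium** is a $0$-equilibrium. One exists because the game is finite.

Hospitals are **acceptant** if each hospital either invites every doctor or has $\mathbb E N_h\ge l/2$. This is a weak form of a property of hospital-proposing DA, in which a hospital stops inviting only when it is full. Inviting everyone is always acceptant. We place no other restriction on invitations and cancellation rules, so they may be naïve, heuristic, or strategic.

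Let $\bar u_{dh}=\mathbb E[u_{dh}\mid\theta_d]$ and $\bar v_{dh}=\mathbb E[v_{dh}\mid\theta_d]$. The **interim values** of $(d,h)$ are $(u_{dh},v_{dh})$ if they met and $(\bar u_{dh},\bar v_{dh})$ otherwise. The pair **blocks** a payoff vector $y$ if its interim values strictly exceed $y_d$ and $y_h$, respectively. The **instability** of $y$ is
$$I(y)=\frac1n\min\Big\{\sum_i s_i:\ s\ge0\text{ and no pair blocks }y+s\Big\}.$$
For nonnegative payoffs, $I(y)\le 1$. If $I(w)\le\beta^2$, then, apart from at most $\beta n$ agents, no doctor and hospital could both gain more than $\beta$ by matching with each other.

Let $x_i$ be $i$'s **best stable payoff**, the most that $i$ receives in any matching that is stable for the Phase 2 rankings. Then $w_d=x_d$ and $w_h\le x_h$. The **core gap** is
$$\gamma=\frac1n\sum_{h\in H}\mathbb E(x_h-w_h).$$
It is zero when the Phase 2 rankings have a unique stable matching, as they do when the rankings on one side are consistent with a common order. Roth and Peranson (1999) find that very few residency applicants have more than one stable partner.

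## 3 Stability Under an Interview Cap

Our main result bounds instability uniformly over markets and equilibria.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. In every $\eta$-equilibrium in which hospitals are acceptant,*
$$\mathbb E I(x)\le40\sqrt{\frac{\varepsilon(l,k)}{\delta}}+6\sqrt\eta\qquad\text{and}\qquad\mathbb E I(w)\le40\sqrt{\frac{\varepsilon(l,k)}{\delta}}+6\sqrt\eta+\gamma .$$

That is, if the doctors' cap is large, but small relative to the hospitals' capacity, then the interview phase adds little instability beyond the core gap.

If the best outcomes of an interview are not too rare, the conclusion extends to the agents' true preferences. Define $I^*$ in the same way as $I$, but use the realized values for all pairs, whether or not they met.

**Corollary 1.** *Suppose also that, given the doctor's type, each value lies within $\beta$ of the top of its support with probability at least $p>0$. In every equilibrium in which hospitals are acceptant,*
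$$\mathbb E I^*(w)\le\beta+\frac{40}{p}\sqrt{\frac{\varepsilon(l,k)}{\delta}}+\gamma .$$

We prove the theorem through six lemmas. Lemmas 1 and 2 show that one agent has little effect on the payoffs of the others. Lemmas 3 and 4 show that payoffs with this property are nearly stable if additional interviews are worth little. Lemmas 5 and 6 verify both conditions in equilibrium.

To **remove** an agent is to delete all of her interviews. We use three standard facts about strict rankings (Roth and Sotomayor, 1990, Theorems 2.12, 2.22, 2.24, 2.25, and 4.7).

- **(F1)** DA gives each proposer her best stable partner. The same agents are matched in every stable matching.
- **(F2)** If an agent is removed, or her outside option is raised, then $x_i$ weakly rises for every other agent on her side and weakly falls for every agent on the opposite side.
- **(F3)** No proposer gains by misreporting in DA. In particular, deleting some of $i$'s interviews does not raise $x_i$.

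Part (b) of the first lemma is closely related to the menu description of DA by Gonczarowski, Heffetz, and Thomas (2023).

**Lemma 1.** *Fix the interview matching and the values.*

*(a) Each agent $i$ has a cutoff $c_i$, which does not depend on $r_i$, such that $x_i=\max\{r_i,c_i\}$. She is matched if and only if $r_i<c_i$.*

*(b) Replace doctor $d$'s interviews by a set $S$, holding other doctors' interviews fixed, and let $x'_d$ be her new best stable payoff. If she was unmatched, or her best stable partner is in $S$, then $x'_d\ge x_d$. If $h\in S$ and $v_{dh}>x_h$, then $x'_d\ge u_{dh}$. The same holds with the sides exchanged.*

*Proof.* (a) Let $c_i$ be $i$'s best stable payoff when her outside option is zero. A stable matching that attains it remains stable for each $r_i<c_i$. Conversely, a stable matching in which $i$ is matched remains stable when $r_i$ is lowered, since the partners who become acceptable rank below her own. These two observations and (F1) give the claim.

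(b) By (F3), it suffices to obtain each payoff with a subset of $S$. The first claim is trivial if $d$ was unmatched. Otherwise, the old doctor-optimal matching remains stable when she keeps only the interview with her partner.

For the second claim, we may assume that $u_{dh}>r_d$. Let $d$ interview only with $h$, and suppose that a stable matching leaves her unmatched. This matching is also stable when $d$ is removed. By (F2), it gives $h$ at most $x_h<v_{dh}$. Then $(d,h)$ blocks it, a contradiction. ∎

Removing one agent can set off a chain of rejections that changes everyone's partner. The next lemma shows that, under Assumption 2, the total change in payoffs is nonetheless bounded in mean square.

**Lemma 2.** *Fix the interview matching and the values. Let the outside options be independent and satisfy the bound in Assumption 2. Let $x^{-j}$ be the best stable payoffs after agent $j$ is removed. For either side of the market, let $L=\sum_i|x_i-x_i^{-j}|$, where $i\neq j$ ranges over that side. Then*
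$$\mathbb EL\le\frac1\delta\qquad\text{and}\qquad\mathbb EL^2\le\frac3{\delta^2}.$$

*Proof.* Below, $i$ and $i'$ are agents other than $j$ on the chosen side. By (F2), we can label the markets with and without $j$ as $M^-$ and $M^+$, in some order, so that $x_i^-(r)\le x_i^+(r)$ for all $i$ and all profiles $r$ of outside options. Say that $i$ *flips* at $r$ if she is matched in $M^+$ but not in $M^-$.

At most one agent flips at any $r$. Indeed, an agent is matched exactly when her best stable payoff exceeds her outside option. By (F2), removing $j$ therefore weakly enlarges the set of other matched agents on $j$'s side, and weakly shrinks the set of matched agents on the opposite side. The two sides always have equally many matched agents, so the sizes of these two changes sum to at most one.

Say that $(i,a)$ is *crossed* at $r$ if $x_i^-(r)\le a<x_i^+(r)$. Then
$$L(r)=\sum_i\int_0^1\mathbf 1\{(i,a)\text{ is crossed at }r\}\,da .$$
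If $(i,a)$ is crossed at $r$, then Lemma 1(a) gives $a\ge r_i$ and $c_i^-\le a<c_i^+$, so $i$ flips at $(a,r_{-i})$. For each measurable $\varphi\ge0$, Assumption 2 now gives
$$\sum_i\mathbb E\int_0^1\mathbf 1\{(i,a)\text{ is crossed at }r\}\,\varphi(a,r_{-i})\,da\ \le\ \frac1\delta\sum_i\mathbb E\big[\mathbf 1\{i\text{ flips at }r\}\varphi(r)\big]\ \le\ \frac{\mathbb E\varphi}{\delta}.\tag{1}$$
Taking $\varphi=1$ proves the first bound. For the second, we need the following.

**Claim 1.** *If $i\ne i'$ and both $(i,a)$ and $(i',a')$ are crossed at $r$, then either $(i',a')$ is crossed at $(a,r_{-i})$ or $(i,a)$ is crossed at $(a',r_{-i'})$.*

Suppose that neither is crossed. By (F2), raising $r_i$ to $a$ keeps $x_{i'}^+$ above $a'$, so we must have $x_{i'}^-(a,r_{-i})>a'\ge r_{i'}$. By Lemma 1(a), $i'$ is then matched in $M^-$ when the two outside options are raised to $a$ and $a'$. By symmetry, so is $i$. A stable matching of that market matches both agents, so it remains stable when their outside options return to $r_i$ and $r_{i'}$. It gives $i$ more than $a$. This contradicts $x_i^-(r)\le a$ and proves the claim.

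Expand $L^2$. The diagonal terms sum to at most $L$. Applying Claim 1 to the remaining terms,
$$L(r)^2\le L(r)+2\sum_i\int_0^1\mathbf 1\{(i,a)\text{ is crossed at }r\}\,L(a,r_{-i})\,da .$$
By (1) with $\varphi=L$, we obtain $\mathbb EL^2\le(1+2/\delta)\,\mathbb EL\le3/\delta^2$. ∎

We state the next two lemmas abstractly, because we use them again in Section 5. Let $X=(X_j)_{j\in D\cup H}$ have independent coordinates, and let $z=z(X)\in[0,1]^{D\cup H}$. Let $X'$ be an independent copy of $X$, and obtain $X^{(j)}$ from $X$ by replacing $X_j$ with $X'_j$. For $K\ge1$, say that $z$ is **$K$-insensitive** if
$$\mathbb E\,\|z(X)-z(X^{(j)})\|_1^2\le K^2\quad\text{for each }j .$$
For each doctor $d$, let $\sigma_d$ be a function of $X_d$ that takes finitely many values. Write $\mathbb E_d$ for expectation conditional on $\sigma_d$.

**Lemma 3.** *Let $z$ be $K$-insensitive. Let $f_d=(t_d-z_d)^+$ and $g_h=(t_h-z_h)^+$, where each $t_d\in[0,1]$ is a function of $\sigma_d$ and each $t_h\in[0,1]$ is a constant. Then*
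$$\sum_{d,h}\mathbb E\,\big|\mathbb E_d[f_dg_h]-\mathbb E_d[f_d]\,\mathbb E[g_h]\big|\le2K^2n .$$

That is, the average doctor's disappointment is substantially correlated with that of only a bounded number of hospitals.

*Proof.* Number the agents $1,\dots,n$. Let $X^{[j]}$ agree with $X'$ in the first $j$ coordinates and with $X$ in the rest. Put $\Delta_{jh}=g_h(X^{[j-1]})-g_h(X^{[j]})$. Since $X^{[n]}$ is independent of $X$,
$$\mathbb E_d[f_dg_h]-\mathbb E_d[f_d]\,\mathbb E[g_h]=\sum_j\mathbb E_d[f_d(X)\Delta_{jh}].$$
For $j\neq d$, exchanging $X_j$ and $X_j'$ preserves $\sigma_d$ and the joint distribution. It reverses the sign of $\Delta_{jh}$ and turns $X$ into $X^{(j)}$. Hence
$$\mathbb E_d[f_d(X)\Delta_{jh}]=\tfrac12\,\mathbb E_d\big[(f_d(X)-f_d(X^{(j)}))\Delta_{jh}\big].$$
Fix $j$. The expected absolute values of these terms, summed over $d\ne j$ and all $h$, are at most
$$\tfrac12\,\mathbb E\big[\|z(X)-z(X^{(j)})\|_1\,\|z(X^{[j-1]})-z(X^{[j]})\|_1\big]\le\tfrac12K^2 .$$
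Here we use the Cauchy–Schwarz inequality and the fact that $(X^{[j-1]},X^{[j]})$ has the same distribution as $(X,X^{(j)})$. The terms with $d=j$ contribute at most $\sum_h\mathbb E|\Delta_{jh}|\le K$. Summing over $j$ gives $n(K^2/2+K)\le 2K^2n$. ∎

**Lemma 4.** *Let $z$ be $K$-insensitive and let $\alpha>0$. Suppose that $\sigma_d$ determines a set $A_d\subseteq H$, a number $e_d\ge0$, and numbers $a_{dh},b_{dh}\in[0,1]$ such that, for every nonempty $T\subseteq H\setminus A_d$,*
$$\mathbb E_d\Big[\max_{h\in T}\,(a_{dh}-z_d)^+(b_{dh}-z_h)^+\Big]\le\alpha|T|+e_d .\tag{2}$$
*Let $e=\frac1n\sum_d\mathbb Ee_d$. Then there is a random vector $y\ge z$ such that $y_d\ge a_{dh}$ or $y_h\ge b_{dh}$ whenever $h\notin A_d$, and*
$$\frac1n\,\mathbb E\|y-z\|_1\le6\big((2\alpha K^2)^{1/4}+\sqrt e\big).$$

*Proof.* If $\alpha>1$, set every $y_i=1$. Otherwise, let
$$\tau=(2\alpha K^2)^{1/4}+\sqrt e\qquad\text{and}\qquad\tau_d=\tau+\frac{\alpha+e_d}{\tau}.$$
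Let $t_h$ be the largest $t\in[0,1]$ with $\mathbb E(t-z_h)^+\le\tau$. Let $t_d$ be the largest $t\in[0,1]$ with $\mathbb E_d(t-z_d)^+\le\tau_d$. Define $f_d$ and $g_h$ as in Lemma 3, and let
$$T_d=\{h\notin A_d:\ a_{dh}>t_d\text{ and }b_{dh}>t_h\}.$$
This set is determined by $\sigma_d$.

If $h\in T_d$, then both thresholds are below one, so $\mathbb E_df_d=\tau_d$ and $\mathbb Eg_h=\tau$ by continuity. Applying (2) to $\{h\}$ gives $\mathbb E_d[f_dg_h]\le\alpha+e_d$. Thus
$$\mathbb E_d[f_d]\,\mathbb E[g_h]-\mathbb E_d[f_dg_h]\ge\tau^2 ,$$
and Lemma 3 implies that $\sum_d\mathbb E|T_d|\le2K^2n/\tau^2$.

With the convention that an empty maximum is zero, set
$$y_h=z_h+g_h+\tau\qquad\text{and}\qquad y_d=z_d+f_d+\frac1\tau\max_{h\in T_d}\,(a_{dh}-z_d)^+(b_{dh}-z_h)^+ .$$
Since $y_i\ge t_i$ for every $i$, the required inequality holds when $h\notin A_d\cup T_d$. If $h\in T_d$ and $y_h<b_{dh}$, then $b_{dh}-z_h>\tau$, and so $y_d\ge a_{dh}$.

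Finally, applying (2) to $T_d$,
$$\frac1n\,\mathbb E\|y-z\|_1\le2\tau+\frac{\alpha+e}{\tau}+\frac1\tau\Big(\frac{2\alpha K^2}{\tau^2}+e\Big).$$
This is at most $6\tau$, because $\alpha\le\tau^2$, $e\le\tau^2$, and $2\alpha K^2\le\tau^4$. ∎

We now return to an $\eta$-equilibrium with acceptant hospitals. The actual payoffs need not be insensitive, since one acceptance may change all of a hospital's cancellations. We therefore work with a market from which the crowded hospitals are removed. We use a random threshold for crowding, so that one doctor rarely changes which hospitals these are.

Let $B$ be the set of hospitals that do not invite everyone. For each $h$, draw $\rho_h$ uniformly from $\{1,\dots,l\}$, independently of everything else. Let
$$R=B\cup\{h:N_h\ge\rho_h\}.$$
Since $\sum_hN_h\le kn$ and hospitals are acceptant, $|B|\le2kn/l$. Given the acceptances, $N_h\ge\rho_h$ has probability at most $N_h/l$. Therefore
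$$\mathbb E|R|\le 3kn/l .\tag{3}$$

In the **reduced market**, each doctor $d$ interviews with $A_d\setminus R$. Hospitals outside $R$ have at most $l-1$ acceptances, so this is the actual market with $R$ removed. Set $z_h=1$ for $h\in R$. For every other agent, let $z_i$ be the best stable payoff in the reduced market. Then $z$ is a function of the independent variables
$$X_d=\big(\theta_d,A_d,r_d,(u_{dh},v_{dh})_{h\in H}\big)\qquad\text{and}\qquad X_h=(r_h,\rho_h).$$
Let $\sigma_d=(\theta_d,A_d)$.

**Lemma 5.** *We have $z_d\le x_d$ for each doctor and $z_h\ge x_h$ for each hospital. Moreover,*
$$\sum_d\mathbb E(x_d-z_d)\le\frac{3kn}{\delta l}\qquad\text{and}\qquad\sum_h\mathbb E(z_h-x_h)\le\frac{6kn}{\delta l}.$$
*If $k\le l$, then $z$ is $K$-insensitive with $K^2=500/\delta^2$.*

*Proof.* The signs follow from (F2). Condition on everything except the outside options. This fixes the interviews and $R$, and the outside options still satisfy the hypotheses of Lemma 2. Remove the hospitals in $R$ one at a time. Each removal changes the other agents' payoffs by an expected total of at most $1/\delta$ on each side. The hospitals in $R$ contribute at most $|R|$ to the second sum. Both bounds now follow from (3).

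For the last statement, we define for each agent $j$ a vector $z^{-j}$ that does not depend on $X_j$. If $j$ is a hospital, add $j$ to $R$ and recompute $z$. If $j$ is a doctor, replace $A_j$ by the empty set, recompute $R$ and $z$, and set coordinate $j$ to zero. Let $Q_j$ be the number of hospitals that leave $R$ in this recomputation, with $Q_j=0$ if $j$ is a hospital.

A hospital leaves $R$ only if it belongs to $A_j$ and $\rho_h=N_h$. Given the acceptances, $Q_j$ is thus bounded by a sum of at most $k$ independent indicators, each with mean at most $1/l$. Since $k\le l$, we have $\mathbb EQ_j\le1$ and $\mathbb EQ_j^2\le2$.

The markets defining $z$ and $z^{-j}$ are linked by at most $1+Q_j$ steps, each of which removes or restores one agent. Condition again on everything except the outside options. By Lemma 2, the $\ell_1$ change in each step has root mean square at most $1+2\sqrt3/\delta\le5/\delta$, where the first term covers that agent's own coordinate. By Minkowski's inequality,
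$$\mathbb E\|z-z^{-j}\|_1^2\le\frac{25}{\delta^2}\,\mathbb E(1+Q_j)^2\le\frac{125}{\delta^2}.$$
Resampling $X_j$ does not change $z^{-j}$, so $\mathbb E\|z(X)-z(X^{(j)})\|_1^2\le500/\delta^2$. ∎

The next lemma is the only place where we use the doctors' incentives. A doctor matches with at most one hospital, so on average each of her $k$ slots is needed with probability at most $1/k$.

**Lemma 6.** *Let $e_d=\eta+\mathbb E_d[x_d-z_d]$. For each value of $\sigma_d$ that has positive probability and each nonempty $T\subseteq H\setminus A_d$,*
$$\mathbb E_d\Big[\max_{h\in T}\,(u_{dh}-z_d)^+\mathbf 1\{v_{dh}>z_h\}\Big]\le\frac{|T|}k+e_d .$$

*Proof.* Hospitals in $B$ contribute zero, and the left side is at most one. So we may assume that $T\cap B=\emptyset$ and $|T|\le k$. Every hospital in $T$ has then invited $d$. Consider the following deviation. She places $A_d$ in $k$ slots, leaving some blank if necessary, and overwrites $|T|$ uniformly chosen slots with $T$. Call the resulting set $A'_d$.

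Keep $R$ and $z$ as they were before the deviation. Each hospital outside $R$ now has at most $l$ acceptances, so it cancels none. Removing $R$ from the new interview matching therefore yields the reduced market with $d$'s interviews replaced by $A'_d\setminus R$. By (F2), this removal does not raise her payoff.

Let $F$ be the event that her best stable partner in the reduced market is overwritten. Its probability is at most $|T|/k$. By Lemma 1(b), her payoff from the deviation is at least
$$z_d+\max_{h\in T}\,(u_{dh}-z_d)^+\mathbf 1\{v_{dh}>z_h\}-\mathbf 1_F .$$
Here we use that $v_{dh}>z_h$ implies $h\notin R$, and that the expression is nonpositive on $F$. In an $\eta$-equilibrium, her expected payoff from the deviation is at most $\mathbb E_d[x_d]+\eta$. Rearranging gives the result. ∎

We can now combine the lemmas.

*Proof of Theorem 1.* We may assume that $k\le\delta l$, since the bounds otherwise exceed one.

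If $u$ and $v$ are independent random variables in $[0,1]$ and $a,b\in[0,1]$, then $\Pr(v>b)\ge\mathbb E(v-b)^+$. Jensen's inequality therefore gives
$$\mathbb E\big[(u-a)^+\mathbf 1\{v>b\}\big]\ge(\mathbb Eu-a)^+(\mathbb Ev-b)^+.\tag{4}$$
Given $\sigma_d$, the values of the pairs $(d,h)$ with $h\notin A_d$ are independent of $z$. Condition on $z$ in Lemma 6, bound the expected maximum from below by the maximum of the expectations, and apply (4). This gives (2) with $a_{dh}=\bar u_{dh}$, $b_{dh}=\bar v_{dh}$, and $\alpha=1/k$. By Lemma 5, we may take $K^2=500/\delta^2$, and $e\le\eta+3k/(\delta l)$.

Let $y$ be the vector from Lemma 4. No pair blocks the coordinatewise maximum of $x$ and $y$:

- If $d$ and $h$ met, they do not block $w$, and $x\ge w$.
- If $h$ cancelled $d$'s interview, then $h\in R$, so $y_h\ge z_h=1$.
- If $h\notin A_d$, then $y_d\ge\bar u_{dh}$ or $y_h\ge\bar v_{dh}$.

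Hence $nI(x)\le\|y-z\|_1+\sum_h(z_h-x_h)$. By Lemmas 4 and 5,
$$\mathbb EI(x)\le6\Big(\frac{1000}{\delta^2k}\Big)^{1/4}+6\sqrt{\eta+\frac{3k}{\delta l}}+\frac{6k}{\delta l}\le\frac{34\,k^{-1/4}+17\,(k/l)^{1/2}}{\sqrt\delta}+6\sqrt\eta .$$
The Cauchy–Schwarz inequality gives the first bound. The second follows because $I(w)\le I(x)+\frac1n\sum_h(x_h-w_h)$. ∎

*Proof of Corollary 1.* Let $a_{dh}$ be the top of the conditional support of $u_{dh}$ minus $\beta$, or zero if this is negative. Define $b_{dh}$ from $v_{dh}$ in the same way. In place of (4), use
$$\mathbb E\big[(u_{dh}-a)^+\mathbf 1\{v_{dh}>b\}\mid\theta_d\big]\ge p^2(a_{dh}-a)^+(b_{dh}-b)^+.$$
Then (2) holds with $\alpha$ and $e_d$ divided by $p^2$. This multiplies the bound in the preceding proof by at most $1/p$. After a further subsidy of $\beta$ to each agent, no pair blocks at its realized values. ∎

## 4 Caps That Ensure Approximate Stability

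Theorem 1 gives a sufficient condition on the caps. We now show that it is also necessary. Let $W_\delta(l,k)$ be the supremum of $\mathbb EI(w)$ over all markets that satisfy Assumptions 1 and 2 and all equilibria with acceptant hospitals and zero core gap.

**Theorem 2.** *Fix $\delta\in(0,1/4]$. For all $k$ and $l$,*
$$\frac{\min\{1,\varepsilon(l,k)\}}{2000}\le W_\delta(l,k)\le40\sqrt{\frac{\varepsilon(l,k)}\delta}.$$
*In particular, $W_\delta(l,k)\to0$ along a sequence of caps if and only if $k\to\infty$ and $k/l\to0$.*

The lower bound comes from two families of markets. In both, each outside option is zero with probability $1-\delta$ and uniform on $[0,1]$ otherwise. Hospitals break ties by a common order, and their rankings of acceptable doctors are consistent with a single order. The stable matching is therefore unique.

### 4.1 Loose Caps

In the motivating example, hospitals cancelled at random. A strategic hospital might hope to do better, for instance by favoring doctors whose acceptances are unusual. The next proposition shows that no such rule removes the loss, because stars would imitate any pattern of acceptances that hospitals reward.

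**Proposition 1.** *Fix $\delta\in(0,1/4]$. For all $k$ and $l$, there are arbitrarily large markets with zero core gap in which, for all invitations and cancellation rules, every equilibrium has $\mathbb EI(w)\ge\min\{1,k/l\}/810$.*

*Proof.* Let $m=\min\{k,l\}$. There are $M\ge l$ hospitals and $N=40M\lceil l/m\rceil$ doctors. Let $\xi=1/(20NM)$.

For each hospital $h$, a doctor has type $h$ with probability $1/N$. She then values $h$ at $1$ and the other hospitals at $0$, and every hospital values her at $1/2$. With the remaining probability, which exceeds $1/2$, she is a star. Every hospital values a star at $1$. A star values each hospital at $1$ with probability $\xi$, in which case we say that she *likes* it, and at $0$ otherwise.

Fix an equilibrium. Let $p_{dh}$ be the probability that $h$ interviews $d$ if she accepts its invitation, with $p_{dh}=0$ if she is not invited. This does not depend on her type or on her other acceptances. Let $q_d$ be her expected number of interviews given that she is a star.

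A star's expected gain over her outside option is at most $(1-\mathbb Er_d)\,\xi q_d$. She could instead draw $m$ hospitals uniformly without replacement and accept any invitations from them. If she interviews with $h$, and $(d,h)$ is the only pair in the market in which a star likes a hospital, then she almost surely matches with $h$. The deviation thus gains at least
$$(1-\mathbb Er_d)\,\xi(1-\xi)^{NM}\,\frac mM\sum_hp_{dh}$$
over her outside option. Since $(1-\xi)^{NM}\ge1/2$, equilibrium requires $\sum_hp_{dh}\le2Mq_d/m$.

At most $Ml$ interviews take place, so $\sum_dq_d\le2Ml$. The expected number of interviews between a hospital and a doctor of its own type is therefore at most
$$\frac1N\sum_{d,h}p_{dh}\le\frac{4M^2l}{mN}\le\frac M{10}.$$

Call $h$ *stranded* if all of the following hold:

1. $r_h=0$, and some doctor of type $h$ has outside option zero.
2. No doctor of type $h$ interviews with $h$.
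3. No star likes any hospital.

The first condition has probability at least $\frac34(1-\exp(-3/4))>0.39$. The second fails for at most $M/10$ hospitals in expectation. The third fails with probability at most $1/20$. So the expected number of stranded hospitals is at least $M/5$.

A stranded hospital and the doctor in the first condition both have payoff zero, and their interim values are $(1,1/2)$. These pairs are disjoint, and each needs a subsidy of at least $1/2$. Since $n\le81Ml/m$, we conclude that $\mathbb EI(w)\ge M/(10n)\ge m/(810l)$. ∎

### 4.2 Tight Caps

A small cap fails for a different reason. Doctors do not have enough interviews to find a good partner.

**Proposition 2.** *Fix $\delta\in(0,1/4]$. For all $k$ and $l$, there are arbitrarily large markets with zero core gap in which $\mathbb EI(w)\ge1/(32\sqrt k)$, however agents behave in Phase 1.*

*Proof.* There are $N\ge6k$ agents on each side, and each doctor has one type. Each value is independently $1$ with probability $p=1/(4\sqrt k)$ and $0$ otherwise. A pair can match only if both of its values are $1$. The expected number of matches is thus at most $Nkp^2=N/16$.

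Let $J$ be the number of matches plus the number of agents with a positive outside option. Then $\mathbb EJ\le9N/16$, and each side has at least $N-J$ agents with payoff zero. Each doctor met at most $k$ hospitals, so we can greedily form at least $N-J-k$ disjoint pairs of such agents who did not meet. Each of these pairs needs a subsidy of at least $p$. Since $\mathbb E(N-J-k)\ge N/4$, we have $\mathbb EI(w)\ge p/8$. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. Each market in Propositions 1 and 2 has an equilibrium in which hospitals invite everyone and are therefore acceptant. The larger of the two lower bounds is at least $\min\{1,\varepsilon(l,k)\}/1620$. ∎

## 5 Markets Without Private Information

Manjunath and Morrill (2023) show that unequal capacities cause instability when agents are naïve, even if all preferences are known. We now show that, without private information, strategic behavior bounds this loss whatever the ratio of the capacities.

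Suppose that each doctor has a single type. Interviews may still be informative. Let $\omega$ be an upper bound on $\mathbb E(x_h-w_h)$ over all hospitals and all interview matchings. If the stable matching is always unique, we may take $\omega=0$.

An interview matching that respects the caps is **pairwise stable in expected payoffs** if no doctor and hospital can both strictly raise their expected final payoffs by adding an interview with each other. In doing so, each may drop one existing interview and must respect the caps. This is the usual notion of pairwise stability, with interviews valued by their consequences for the final match.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that each doctor has a single type.*

*(a) Suppose that doctors have no cap and accept every invitation, and that hospitals simultaneously invite at most $l$ doctors each. In every mixed Nash equilibrium among the hospitals,*
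$$\mathbb EI(w)\le40\,\delta^{-1/2}l^{-1/4}+6\sqrt\omega+\omega .$$

*(b) For any caps $(l,k)$, every interview matching that is pairwise stable in expected payoffs has*
$$\mathbb EI(w)\le23\,\delta^{-1/2}\Big(\frac2k+\frac2l+\omega\Big)^{1/4}+\omega .$$

Part (a) describes unrestricted hoarding. Accepting everything is optimal for doctors by (F3), and an equilibrium exists because the game is finite. Part (b) makes no claim of existence.

*Proof.* (a) For every profile of invitations, a hospital's expected payoff is between $\mathbb Ex_h-\omega$ and $\mathbb Ex_h$. The equilibrium is therefore an $\omega$-equilibrium of the game in which hospitals receive $x_h$. This is the game of Section 2 with the sides exchanged. The choosing side has cap $l$, and the other side invites everyone and has any capacity $l'\ge|H|$. Apply the first bound of Theorem 1 and let $l'\to\infty$. Then use $\mathbb EI(w)\le\mathbb EI(x)+\omega$.

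(b) Take a pair $(d,h)$ who do not meet, and let $G_{dh}=\mathbb E[(\bar u_{dh}-x_d)^+(\bar v_{dh}-x_h)^+]$. If $d$ is at her cap, one of her interviews belongs to the doctor-optimal or the hospital-optimal stable matching with probability at most $2/k$. Let her drop it. If $h$ is at capacity, let it drop an interview for which this probability is at most $2/l$. Add the interview $(d,h)$, and let $x'$ be the new best stable payoffs.

Except with probability $2/k+2/l$, neither optimal matching uses a dropped interview. Both then remain stable after the drops. By (F3), adding $(d,h)$ lowers neither agent's best stable payoff, so in this event $x'_d\ge x_d$ and $x'_h\ge x_h$.

By (F3) again, $h$'s drop alone does not raise $x_h$. Applying Lemma 1(b) after that drop shows that $x'_d\ge u_{dh}$ whenever $v_{dh}>x_h$. Symmetrically, $x'_h\ge v_{dh}$ whenever $u_{dh}>x_d$. By (4), both $\mathbb E(x'_d-x_d)$ and $\mathbb E(x'_h-x_h)$ are at least $G_{dh}-2/k-2/l$. The hospital's actual gain falls short of $\mathbb E(x'_h-x_h)$ by at most $\omega$. Pairwise stability thus requires
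$$G_{dh}\le\alpha:=\frac2k+\frac2l+\omega .$$

Bounding a maximum by a sum gives (2) with $z=x$, $e_d=0$, and $A_d$ equal to $d$'s set of interviews. Since the interview matching is fixed, the argument of Lemma 5 needs only one removal for each agent, and it shows that $x$ is $(10/\delta)$-insensitive. Lemma 4 now gives $\mathbb EI(x)\le6(200\alpha/\delta^2)^{1/4}$, and the result follows. ∎

## 6 Conclusion

Interview hoarding does not depend on naïve behavior. When doctors know more than hospitals about how likely they are to use an interview, it can occur in every equilibrium. A cap limits the damage in every market that satisfies our assumptions, and the designer needs no information about preferences to set it. To do so, the cap must be large enough for doctors to search and small enough that most hospitals have slots to spare. Equal caps do not guarantee the second condition.

Three questions remain open. The first is the exact order of $W_\delta(l,k)$, which we have located between $\varepsilon(l,k)$ and its square root. The second is whether similar bounds hold when cancelled interviews are replaced over several rounds. The third is what can be guaranteed when hospitals also have private information before they interview.

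## Appendix: Role of the Outside Options and the Core Gap

Neither Assumption 2 nor the term $\gamma$ can be dropped from Theorem 1. In both examples below, hospitals invite everyone and all unlisted values are zero.

**Example 1.** *With known outside options, there is an equilibrium with $\gamma=0$ and $I(w)\ge1/60$ whenever $3\le k<l$.*

Set all outside options to zero and let $m=l-1$. For $i=1,\dots,m$ and $j=1,\dots,k-2$, the values are as follows.

| Doctor | Hospital | Doctor's value | Hospital's value |
|---|---|---|---|
| $d_i$ | $h_i$ | $3/4$ | $1/2$ |
| $d_i$ | $h_{i+1}$ | $1/4$ | $1$ |
| $d_i$ | $g_i$ | $1$ | $1$ with probability $1/10$, else $0$ |
| $e_0$ | $h_1$ | $1$ with probability $1/2$, else $0$ | $1$ |
| $e_j$ | $b_j$ | $1$ | $1/2$ |
| $e_j$ | $h_1$ | $1/2$ | $1$ |
| $f_j$ | $b_j$ | $1$ | $1$ |

The listed pairs form a forest, so the stable matching is unique. Each $d_i$ accepts $h_i$, $h_{i+1}$, and every $b_j$. Every other doctor accepts the hospitals listed for her. Each $b_j$ has $l+1$ acceptances and cancels only $f_j$.

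Doctor $d_i$ receives $1/4$ if $e_0$ values $h_1$ at one, and $3/4$ otherwise. Her expected payoff is $1/2$. To accept $g_i$, she must drop something. If she drops some $b_j$, then $f_j$ takes $b_j$, $e_j$ proposes to $h_1$, and the resulting chain displaces $d_i$ from $h_i$. Her expected payoff is then at most $\frac1{10}+\frac9{10}\cdot\frac14$. The same bound holds if she drops $h_i$. If she drops $h_{i+1}$, she expects at most $\frac1{10}+\frac9{10}\cdot\frac38$. All of these are below $1/2$. The other doctors cannot improve either, so this is an equilibrium.

Each pair $(d_i,g_i)$ needs a subsidy of at least $1/10$, and $n=3m+3k-4\le6m$. Hence $I(w)\ge1/60$.

**Example 2.** *With a positive core gap, $\mathbb EI(w)$ can be bounded away from zero for all $k\ge2$ and $l\ge3$.*

There are doctors $d_1,d_2,d_3$ and hospitals $h_1,h_2$, all with uniform outside options. For $i=1,2$, doctor $d_i$ values both hospitals at $1$ and breaks the tie in favor of $h_i$. Hospital $h_i$ values $d_i$ at $1/4$ and $d_{3-i}$ at $1$. The pair $(d_3,h_1)$ has values $(1,1/2)$.

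Let $d_1$ and $d_2$ accept both invitations, and let $d_3$ accept none. Whatever $d_3$ does, matching each $h_i$ with $d_{3-i}$ is almost surely stable. By (F1), she is then unmatched and the other two doctors receive $1$. So this is an equilibrium.

With probability $1/32$, both hospitals have outside options below $1/4$ and $r_{d_3}<1/2$. DA then gives $h_1$ a payoff of $1/4$, and $(d_3,h_1)$ needs a subsidy of at least $1/4$. Hence $\mathbb EI(w)\ge1/640$.
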